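# A Short Proof of the Linear Lower Bound on the Discrete Newton's Algorithm for Submodular Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete Newton's algorithm computes how far one can move in a given direction inside a submodular polytope. On $n$ elements, and for a nonnegative direction, it needs at most $n+1$ iterations. Artemova and Yu proved that this bound is attained when the initial value is allowed to be sufficiently large. We give a proof of their theorem that rests on one observation: for $k\ge 2$, the average of $1!,\dots,k!$ lies strictly between $(k-1)!$ and $k!$. A small change to the example also handles the standard initial value, the least singleton ratio, which they left open. From that start, the worst case for nonnegative directions is exactly $n$ iterations.

## 1 Introduction

This section fixes notation, states the line search problem and the algorithm, and describes the earlier work on which the proof builds.

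### 1.1 Submodular Functions

Throughout, $V=[n]=\{1,\dots,n\}$ with $n\ge1$. For $x\in\mathbb{R}^V$ and $S\subseteq V$, write $x(S)=\sum_{j\in S}x_j$. A function $f:2^V\to\mathbb{R}$ is *submodular* if

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq V.$$

A function of the form $S\mapsto x(S)$ satisfies this with equality and is called *modular*. Nonnegative combinations of submodular functions are submodular.

### 1.2 Submodular Line Search and Discrete Newton's Algorithm

Let $f$ be nonnegative and submodular, and let $a\in\mathbb{R}^V$ have a positive entry. The *line search problem* asks for

$$\delta^*=\max\{\delta \mid \delta a(S)\le f(S)\text{ for all }S\subseteq V\}.$$

The discrete Newton's algorithm approaches $\delta^*$ from above.

> **Algorithm 1.** Start from a value $\delta_1\ge\delta^*$. In iteration $i=1,2,\dots$:
>
> 1. Find a minimizer $S_i$ of $k_i(S)=f(S)-\delta_i a(S)$, and put $h_i=k_i(S_i)$.
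> 2. If $h_i=0$, return $\delta_i$. Otherwise put $\delta_{i+1}=f(S_i)/a(S_i)$.

Since $\delta_i\ge\delta^*\ge0$, we have $h_i\le0$. If $h_i<0$, then $a(S_i)>0$ and $\delta^*\le\delta_{i+1}<\delta_i$. As in [1], the final iteration, in which $h_i=0$, is included in the count. The *standard initial value* is

$$\delta_1=\min\{f(\{j\})/a_j \mid a_j>0\}.$$

For nonnegative $a$, the results of Topkis [7] and of Iwata, Murota and Shigeno [5] give an upper bound of $n+1$ iterations. The main theorem of Artemova and Yu [1, Theorem 9] says that some nonnegative submodular $f$ and nonnegative $a$ require exactly $n+1$ iterations when $\delta_1$ is sufficiently large. They prescribe $n$ lines and recover from them two vectors of rational functions of $2^j$. They then check telescoping identities and locate each coordinate ratio between consecutive powers of two.

We keep their plan of using a modular function whose minimizers lose one element per iteration. The simplification is to take $a=(1,\dots,1)$ and to ask only that each iterate fall in the right interval, without prescribing its value. A Newton step is then an ordinary average, and the calculations above are no longer needed.

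Slow convergence of repeated averaging is known in other settings. Michelot's algorithm [6] for projection onto a simplex repeatedly discards the entries on one side of a shifted average, and Condat's preprint [2] announces an adversary sequence on which it takes quadratic time. I have not compared that sequence with the one used here. I also recall factorial growth as a folklore bad case for partitioning a list at its mean. No priority is claimed for these ideas, only for their use in proving the theorem of [1] and in extending it to the standard initial value.

### 1.3 Outline

Section 2.1 recalls the upper bound, which is used only to show that the examples are optimal. Section 2.2 contains the complete proof of the theorem of Artemova and Yu. Section 2.3 treats the standard initial value, and Section 3 mentions what remains open.

## 2 Nonnegative Vectors $a$

### 2.1 A Linear Upper Bound

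The following is the known nesting argument [5, 7], using the uncrossing inequality in the form of [1, (7)]. We include it to fix the exact count for each initial value.

**Proposition 1.** *Let $f$ be nonnegative and submodular, and let $a$ be nonnegative and nonzero. Algorithm 1 takes at most $n+1$ iterations from any $\delta_1\ge\delta^*$, and at most $n$ from the standard initial value.*

*Proof.* Let $P=\{j\mid a_j>0\}$. Suppose that $h_i,h_{i+1}<0$, and put $A=S_i$ and $B=S_{i+1}$. Submodularity gives

$$k_i(A)+k_{i+1}(B)\ge k_i(A\cup B)+k_{i+1}(A\cap B)+(\delta_i-\delta_{i+1})\,a(B\setminus A).$$

As $A$ minimizes $k_i$ and $B$ minimizes $k_{i+1}$, this forces $a(B\setminus A)=0$, so $B\cap P\subseteq A\cap P$. The inclusion is strict. Otherwise $a(A)=a(B)$, so $k_i(A)\le k_i(B)$ gives $f(A)\le f(B)$, and then $h_{i+1}=k_{i+1}(B)\ge k_{i+1}(A)=0$.

Thus the sets $S_i\cap P$ with $h_i<0$ form a strictly decreasing chain of nonempty subsets of $P$. It has at most $|P|\le n$ members, which proves the first bound.

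For the second bound we need the chain to have at most $n-1$ members. This is clear if $P\ne V$. If $P=V$, the standard initial value ensures $k_i(\{j\})\ge0$ for all $i$ and $j$, so the chain contains no singleton. □

### 2.2 A Matching Lower Bound With a Large Initial $\delta$

The next statement is [1, Theorem 9], with an explicit instance and an explicit threshold for $\delta_1$.

**Theorem 2.** *Let $n\ge1$ and $a=(1,\dots,1)$, and let $f$ be the nonnegative modular function*

$$f(S)=\sum_{j\in S}j!.$$

*From every initial value $\delta_1>n!$, Algorithm 1 takes exactly $n+1$ iterations.*

On this instance the algorithm keeps the factorials below the current value and moves to their average. Factorials grow so quickly that only the largest one exceeds the average, so they are discarded one at a time.

*Proof.* Let $\mu_k=(1!+\dots+k!)/k$. For $k\ge2$, the numerator is greater than $k!$ and less than $k\cdot k!$, so

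$$(k-1)!<\mu_k<k!. \tag{1}$$

We have $f(S)-\delta a(S)=\sum_{j\in S}(j!-\delta)$. When $\delta$ is none of $1!,\dots,n!$, the unique minimizer of this sum is $\{j\in V\mid j!<\delta\}$, and the minimum is negative if that set is nonempty.

Hence at $\delta_1$ the algorithm selects $[n]$ and moves to $\mu_n$. By (1), at $\mu_k$ with $k\ge2$ it selects $[k-1]$ and moves to $\mu_{k-1}$. At $\mu_1=1$ no term is negative, so the minimum is $0$ and it stops. The iterations therefore take place at the $n+1$ values $\delta_1,\mu_n,\dots,\mu_1$. □

For example, with $n=4$ and $\delta_1=25$, the five values are $25,\ 33/4,\ 3,\ 3/2,\ 1$.

The minimizer is unique in every iteration before the last, so the count does not depend on how ties are broken. Multiplying $f$ and $\delta_1$ by the same positive constant leaves the selected sets unchanged. After scaling $f$, the example therefore works for any prescribed $\delta_1>0$, including the value $\delta_1=1$ used in [1].

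### 2.3 A Matching Lower Bound With the Standard Initial $\delta$

From the standard initial value, a modular function is solved in one iteration. Artemova and Yu [1, Section 2.3] asked for a submodular function that needs $\Omega(n)$ iterations from this start. The following example attains the exact bound of Proposition 1.

**Theorem 3.** *For every $n\ge1$, there is a nonnegative integer-valued submodular function on $[n]$ for which Algorithm 1, with $a=(1,\dots,1)$ and the standard initial value, takes exactly $n$ iterations.*

We add a penalty that makes every singleton expensive and vanishes on $[n],\dots,[2]$. This raises the initial value above $n!$ and preserves those steps of the previous run.

*Proof.* For $n=1$, take the function of Theorem 2. Now let $n\ge2$. Keep $f$ and $\mu_k$ as in Section 2.2, and define

$$F=f+n!\,g,\qquad g(S)=\begin{cases}0&\text{if }S=\emptyset\text{ or }\{1,2\}\subseteq S,\\ 1&\text{otherwise.}\end{cases}$$

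We first check that $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$. This is clear if $g(A)=g(B)=1$, so by symmetry assume $g(A)=0$. If $A=\emptyset$, the two sides are equal. If $\{1,2\}\subseteq A$, then $g(A\cup B)=0$, and $g(B)=0$ implies $g(A\cap B)=0$. Hence $g$ is submodular, and so is $F$.

Since $F(\{j\})=j!+n!$, the standard initial value is $\delta_1=n!+1$. A unique minimizer remains the unique minimizer when we add a nonnegative function that vanishes on it. So the first $n-1$ iterations agree with those of Theorem 2. They select $[n],\dots,[2]$ and lead to $\delta_n=\mu_2=3/2$.

At this value,

$$F(S)-\tfrac32|S|=n!\,g(S)+\sum_{j\in S}\left(j!-\tfrac32\right).$$

The only possible negative term is $-1/2$, from $j=1$. If $1\in S$, then either $2\in S$, which contributes $1/2$, or $g(S)=1$, which contributes $n!$. The expression is therefore nonnegative for every $S$, and it is zero for $S=\emptyset$. The algorithm stops in iteration $n$. □

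The function can also be made nondecreasing. Replacing $F(S)$ by $F(S)+n!\,|S|$ does this, and it merely shifts every $\delta_i$, including the standard initial value, by $n!$.

## 3 Future Directions

For nonnegative directions, the worst case is thus $n+1$ iterations from an arbitrary initial value and $n$ from the standard one. For directions with entries of both signs, Goemans, Gupta and Jaillet [3] proved an upper bound of $n^2+O(n\log^2 n)$ iterations; see Gupta and Zhu [4] for a recent account. The examples here do not address whether that bound is tight.
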